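\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}
\newcommand{\bH}{\mathbf H}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\range}{range}

\begin{document}

\begin{frontmatter}

\title{Optimal Open-Loop Gain Schedules for Distributed Koopman Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A proportional--integral (PI) consensus law is known to learn a Koopman operator exponentially fast if its constant step size is below a centrally computed threshold. This paper determines what the same law achieves when its coefficients follow a schedule fixed in advance. Let $\mu$ be the normalized curvature of the pooled, possibly rank-deficient data, and $\gamma$ the normalized spectral gap of the graph. Periodic step sizes alone raise the worst-case convergence exponent from $O(\min\{\mu,\gamma\})$ to the optimal order $\sqrt{\mu\gamma}$, with no momentum and no additional communication. Moreover, a single schedule can have an exponent of order $w_j\sqrt{\mu\gamma}$ on every problem, where $4^j\approx\mu/\gamma$, if and only if $\sum_j w_j<\infty$. This condition is necessary for all open-loop linear methods, whatever their memory, and the PI law attains it.
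\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The operator of \citet{Koopman1931} describes a nonlinear system through its linear action on observables. Extended dynamic mode decomposition \citep{Williams2015} approximates this operator by a matrix fitted to lifted snapshots. When several agents take turns observing the system, the fit becomes a least-squares problem whose data are spread over a network. An agent usually holds fewer snapshots than there are observables, so its local cost is not strongly convex, and often the pooled cost is not either.

\citet{Azarbahram2025} solve this problem with a proportional--integral (PI) consensus law, a type of dynamics used for distributed optimization by \citet{WangElia2010}. Their Theorem~1 gives exponential convergence to some minimizer for every constant step size below a threshold. Both the threshold and the rate are expressed through the spectrum of a matrix containing all the data and the whole graph, and they leave the removal of this centralized tuning open. Related step-size conditions appear in \citep{Yang2020,Liu2024}. The least-squares solver of \citet{Wang2019} needs no small step size, but it is not shown to be accelerated.

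Quantitative benchmarks come from decentralized optimization. For a cost with condition number $\kappa$ and a graph with condition number $\chi$, the optimal number of gossip rounds is of order $\sqrt{\kappa\chi}\log(1/\varepsilon)$ \citep{Scaman2017}. Gradient methods attain it for strongly convex local costs \citep{Kovalev2020,Song2021}, and attain it up to a logarithm under global strong convexity \citep{Ye2020}. These methods use momentum variables, tuned with both $\kappa$ and $\chi$. Adaptive methods avoid the tuning by estimating curvature and exchanging step sizes \citep{Kuruzov2024,Chen2026}. The guarantee of \citet{Chen2026} for strongly convex local costs is of order $\kappa\chi\log(1/\varepsilon)$.

For centralized gradient descent, acceleration can also come from predetermined step sizes. This is classical for quadratics \citep{Young1953}, and a weaker acceleration is possible for general strongly convex costs \citep{Altschuler2025}. We ask how far predetermined coefficients can take the PI law, and we answer the question up to absolute constants. The contributions are the following.
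\begin{itemize}
\item With constant gains and periodic positive step sizes, the PI law attains the optimal order $\sqrt{\kappa\chi}$, for data of any rank. After normalization, only the ratio $\kappa/\chi$ has to be known, and only up to a constant factor. A wrong guess slows the law but never destabilizes it.
\item One universal schedule makes the law converge exponentially for all data and all connected graphs. Each agent uses only its own data norm and degree, and sends only its Koopman estimate. The loss against the best guess is a logarithm of the normalized ratio, raised to any power greater than one.
\item We prove a matching converse. The losses of any open-loop linear method must satisfy the same summability condition as our schedules, so the power one is impossible. Momentum, local solves and additional transmitted variables can improve on the PI law only by a constant factor in this respect.
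\end{itemize}
We know of no earlier result of the first or third kind for distributed least squares.

Several tools are borrowed. Chebyshev iteration on ellipses is due to \citet{Manteuffel1977}, and the stable ordering of the steps to \citet{Lebedev1971}; see also \citep{Agarwal2021}. We treat non-normality with the theorem of \citet{Crouzeix2017} and with cross terms in the style of hypocoercivity \citep{Villani2009}. Spending effort on a geometric grid of guesses is a standard device \citep[e.g.,][]{Roulet2020}. The analytic step of the converse is a version of the integral condition for fast decreasing polynomials of \citet{Ivanov1990}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:main} gives the schedules and the theorems. Section~\ref{sec:example} compares them with constant gains, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\paragraph*{Notations and graph definition}
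We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A^\dagger$ for the pseudoinverse. The smallest positive eigenvalue of a positive semidefinite matrix is $\lambda_+(A)$, and $T_k$ is the Chebyshev polynomial of the first kind of degree $k$. The communication graph $G$ is undirected, with vertices $\cP=\{1,\dots,p\}$, $p\ge2$. Agent $i$ has neighbors $N(i)$, edge weights $a_{il}=a_{li}>0$, and degree $\deg_i=\sum_{l\in N(i)}a_{il}$. The Laplacian is given by $(Lu)_i=\sum_{l\in N(i)}a_{il}(u_i-u_l)$.

\section{Preliminaries and Problem Statement}
\label{sec:problem}

Let $x_{k+1}=f(x_k)$ be an unknown system and $\Psi$ a vector of $n$ observables. Agent $i$ records $m_i$ transitions and stores the vectors $\Psi(x_k)$ and $\Psi(f(x_k))$ as the columns of $X_i,Y_i\in\R^{n\times m_i}$. With $X=[X_1\ \cdots\ X_p]\ne0$ and $Y=[Y_1\ \cdots\ Y_p]$, the agents must agree on a solution of
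\begin{equation}\label{eq:ls}
\min_{K\in\R^{n\times n}}\|Y-KX\|_F^2 .
\end{equation}
We assume nothing about ranks, and the minimum may be positive.

Each agent picks a number
\begin{equation}\label{eq:d}
d_i\ge\max\{\|X_i\|^2,\ 2\deg_i\},
\end{equation}
which requires local information only. With $D=\diag(d_1,\dots,d_p)$, the difficulty of an instance is measured by
\begin{equation}\label{eq:mugamma}
\mu:=\frac{\lambda_+(XX^\top)}{\sum_i d_i},\qquad
\gamma:=\lambda_+(D^{-1/2}LD^{-1/2}).
\end{equation}
Both numbers lie in $(0,1]$, and the agents know neither. Let $j_*$ be the integer with
\begin{equation}\label{eq:jstar}
\tfrac12\,4^{j_*}\le\mu/\gamma<2\cdot4^{j_*}.
\end{equation}

We call an instance \emph{normalized} if $d_i=1$ for all $i$. Multiplying all data, or all weights, by a common factor does not change the minimizers. Any instance can therefore be normalized so that $\max_i\|X_i\|=1$ and $\max_i\deg_i=1/2$. In that case $\mu=1/\kappa$ and $1/(2\chi)\le\gamma\le1/\chi$, where
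\begin{equation}\label{eq:kappachi}
\kappa:=\frac{\max_i\|X_i\|^2}{\lambda_+(XX^\top/p)},\qquad \chi:=\frac{\|L\|}{\lambda_+(L)} .
\end{equation}

Agent $i$ holds an estimate $K_i(t)$ after $t$ communication rounds. The target is
\begin{equation}\label{eq:limit}
K_\infty:=YX^\dagger+\frac{\sum_i d_iK_i(0)}{\sum_i d_i}\,(I-XX^\dagger).
\end{equation}
It solves \eqref{eq:ls}, and it is the minimum-norm solution when all $K_i(0)=0$. We put
\[
E(t)^2:=\sum_i d_i\|K_i(t)-K_\infty\|_F^2,\qquad
\eta^2:=\frac1\gamma\sum_i\frac{\|(Y_i-K_\infty X_i)X_i^\top\|_F^2}{d_i}.
\]
A method has \emph{exponent at least $r$} on an instance if $\limsup_{t\to\infty}t^{-1}\log E(t)\le-r$. This corresponds to the contraction factor $e^{-r}$ per round.

\section{Main Results}
\label{sec:main}

Starting from arbitrary $K_i(0)$ and from $V_i(0)=0$, the agents run
\begin{subequations}\label{eq:pi}
\begin{align}
K_i^+&=K_i-\frac{\alpha}{d_i}\Big((K_iX_i-Y_i)X_i^\top+k_P\sum_{l\in N(i)}a_{il}(K_i-K_l)+V_i\Big),\\
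V_i^+&=V_i+\alpha k_I\sum_{l\in N(i)}a_{il}(K_i-K_l).
\end{align}
\end{subequations}
For constant coefficients, equal weights and equal $d_i$, this is the law of \citet{Azarbahram2025} after a rescaling of the coefficients and of the integral state. We place $k_I$ inside the integrator so that a change of gains does not move the equilibrium.

For $\theta\in(0,\pi)$ and $k$ a power of two, define a list $\Phi(k,\theta)$ of $k$ angles by
\begin{equation}\label{eq:order}
\Phi(1,\theta):=(\theta),\qquad
\Phi(2k,\theta):=\big(\Phi(k,\pi-\theta/2),\ \Phi(k,\theta/2)\big).
\end{equation}
For $j\in\Z$ and $m=2^{|j|}$, \emph{mode $j$} is the law \eqref{eq:pi} with
\begin{equation}\label{eq:mode}
k_I=4^j,\qquad k_P=\max\{1,4^j\},\qquad
\alpha=\frac{1}{8k_P\big(\sqrt{1+m^{-2}}-\cos\varphi\big)},
\end{equation}
where $\varphi$ runs cyclically through $\Phi(m,\pi/2)$, one angle per round. These choices can be read as follows.
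\begin{itemize}
\item The integral gain is a guess of $\mu/\gamma$. It balances the speed at which the data are fitted against the speed at which the integrators settle.
\item The proportional gain confines the oscillations of the closed loop to an ellipse whose aspect ratio is of order $1/m$.
\item The step sizes are Chebyshev steps for that ellipse. Their order keeps the error under control inside a period, although some steps are very long.
\end{itemize}
Algorithm~\ref{alg} shares time among the modes according to prescribed weights.

\begin{algorithm}[t]
\caption{Koopman learning with an open-loop gain schedule}\label{alg}
\begin{algorithmic}[1]
\Require Weights $w_j\ge0$, $j\in\Z$, with $\sum_jw_j\le1$; e.g., $w_j=\frac13(1+|j|)^{-2}$.
\State Each agent picks $d_i$ as in \eqref{eq:d} and any $K_i(0)$, and sets $V_i(0)=0$.
\For{epoch $\ell=0,1,2,\dots$}
\State Set $\tau_j=\lfloor w_j2^\ell\rfloor$ for $1\le|j|\le\ell$, and $\tau_0=2^\ell-\sum_{1\le|j|\le\ell}\tau_j$.
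\For{$j=-\ell,\dots,\ell$}
\State Run mode $j$ for $\tau_j$ rounds, beginning with its first angle.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $G$ be connected, and put $r_j:=\frac1{1600}\min\{2^{-j}\mu,\,2^j\gamma\}$. The following hold for all $j\in\Z$ and all $t\ge0$.
\begin{enumerate}
\item[(i)] If mode $j$ is run alone, then
\[
E(t)\le4\,e^{-r_jt}\,\big(E(0)^2+4^{-j}\eta^2\big)^{1/2}.
\]
In particular, mode $j_*$ has exponent at least $\sqrt{\mu\gamma}/2300$.
\item[(ii)] Algorithm~\ref{alg} satisfies
\[
E(t)\le16^{(\log_2(2t+2))^2}\,e^{-w_jr_jt/4}\,\big(E(0)^2+\eta^2\big)^{1/2}.
\]
In particular, it has exponent at least $10^{-4}\,w_{j_*}\sqrt{\mu\gamma}$ on every instance.
\end{enumerate}
\end{thm}

To state the converse, write $\bK=[K_1\ \cdots\ K_p]$, $\bm X=\diag(X_1,\dots,X_p)$, $\bH=\bm X\bm X^\top$ and $\bL=L\otimes I_n$. An \emph{open-loop linear method} is one whose iterates on normalized instances, started from zero, have the form
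\begin{equation}\label{eq:class}
\bK(t)=Y\bm X^\top Q_t(\bH,\bL).
\end{equation}
Here $Q_t$ is a real polynomial in two noncommuting variables that does not depend on the instance and has at most $t$ factors $\bL$ in each monomial. The class contains \eqref{eq:pi} under every schedule. It also allows momentum, gradient tracking, any number of local gradient steps, and any number of transmitted matrices per round, provided that the coefficients are fixed in advance.

\begin{thm}\label{thm:lower}
Consider any open-loop linear method.
\begin{enumerate}
\item[(i)] Let $w_j\ge0$ for $j\in\Z$. If the method has exponent at least $w_{j_*}\sqrt{\mu\gamma}$ on every normalized instance with a connected graph, then $\sum_jw_j\le13$.
\item[(ii)] Fix $\gamma_0\in(0,1/4]$. Suppose that, for each integer $h\ge2$, the method has exponent at least $c_h\ge0$ on all such instances with $\mu\ge4^{-h}$ and $\gamma\ge\gamma_0$. Then $\sum_{h\ge2}2^hc_h\le8\pi\sqrt{\gamma_0}$. Moreover, there is one choice of weights for which Algorithm~\ref{alg} has exponent at least $10^{-6}c_h$ on the same instances, for every $h$.
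\end{enumerate}
\end{thm}

Both theorems are proved in the Appendix. Together they show that an exponent of order $w_{j_*}\sqrt{\mu\gamma}$ is attainable in open loop exactly when $(w_j)$ is summable. For example, the order
\[
\frac{\sqrt{\mu\gamma}}{(1+|\log(\mu/\gamma)|)^{1+\delta}}
\]
is attained by the PI law for every $\delta>0$, and by no open-loop linear method for $\delta=0$. Theorem~\ref{thm:lower}(ii) treats a designer who knows a lower bound on the spectral gap. Whatever trade-off between well and badly conditioned data another open-loop linear method then offers, the PI law reproduces it up to an absolute constant.

\section{Analytical comparison}
\label{sec:example}

We compare the schedules with constant coefficients on an example that can be solved by hand. Place an even number $p\ge6$ of agents on a ring with weights $1/4$. Let $n=3$, $d_i=1$, and $X_iX_i^\top=\diag(1,\mu,0)$ for all $i$, with $\mu\le1/4$. The Laplacian eigenvalues include $1$ and $\gamma=\sin^2(\pi/p)\le1/4$.

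For constant $\alpha,k_P,k_I>0$, the law \eqref{eq:pi} decouples. The consensus components of the first two coordinates are multiplied in each round by $1-\alpha$ and $1-\alpha\mu$. Convergence forces $\alpha<2$, so the second factor exceeds $1-2\mu$. In the third coordinate, a Laplacian eigenvalue $\lambda>0$ contributes the block
\[
\begin{bmatrix}1-\alpha k_P\lambda&-\alpha\\ \alpha k_I\lambda&1\end{bmatrix},
\qquad\text{with determinant }1-\lambda(\alpha k_P-\alpha^2k_I).
\]
Stability at $\lambda=1$ forces $\alpha k_P-\alpha^2k_I<2$, so the determinant at $\lambda=\gamma$ exceeds $1-2\gamma$. Hence the factor $\rho_{\max}$ in \citep[Theorem~1]{Azarbahram2025} is at least $\max\{1-2\mu,\sqrt{1-2\gamma}\}$ for every admissible tuning, and
\[
-\log\rho_{\max}\le3\min\{\mu,\gamma\}\le5\cdot2^{-|j_*|}\sqrt{\mu\gamma}.
\]
The best centrally tuned constant coefficients thus lose a factor of order at least $2^{|j_*|}$. Algorithm~\ref{alg}, with its default weights and no tuning, loses a factor of order at most $(1+|j_*|)^2$. Table~\ref{tab} collects the orders.

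\begin{table}[t]
\centering\small
\caption{Asymptotic rounds per constant-factor reduction of the error, under the normalization of \eqref{eq:kappachi}. The second and third rows assume strongly convex local costs and use the local condition number, which is at least $\kappa$.}
\label{tab}
\begin{tabular}{l|l|l}
\hline
\textbf{Method}&\textbf{Tuned with}&\textbf{Rounds}\\ \hline
PI, constant coefficients&full instance&$\Omega(\kappa+\chi)$ in the worst case\\
\citet{Chen2026}&online estimates&$O(\kappa\chi)$\\
\citet{Kovalev2020}&$\kappa$ and $\chi$&$O(\sqrt{\kappa\chi})$\\
PI, mode $j_*$&$\kappa/\chi$&$O(\sqrt{\kappa\chi})$\\
PI, Algorithm~\ref{alg}&nothing&$O\big(\sqrt{\kappa\chi}\,(1+|\log\frac\kappa\chi|)^{1+\delta}\big)$\\ \hline
\end{tabular}
\end{table}

\begin{remark}\label{rem:reset}
Let $r=10^{-4}w_{j_*}\sqrt{\mu\gamma}>0$. By Theorem~\ref{thm:upper}(ii), the error is at most $\varepsilon(E(0)^2+\eta^2)^{1/2}$ after $O(r^{-1}(\log(1/\varepsilon)+\log^2(1/r)))$ rounds. The bound allows a large transient, which comes from switching between modes. If the agents return to their initial state at the start of each epoch and report the result of the last completed epoch, the same proof gives the prefactor $(t+1)^8$ for $t\ge1$. The number of rounds is then $O(r^{-1}\log(1/(r\varepsilon)))$.
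\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} holds with the purely local choice \eqref{eq:d}. Its translation into $\kappa$ and $\chi$ uses a common scaling by $\max_i\|X_i\|$ and $\max_i\deg_i$. If these are unknown, the agents can flood the two running maxima alongside the variant of Remark~\ref{rem:reset}. Every epoch that starts after $\operatorname{diam}(G)$ rounds is then correctly scaled, at an additive cost of $O(\operatorname{diam}(G))$ rounds.
\end{remark}

\begin{remark}
In the instances used for Theorem~\ref{thm:lower}, $\bH$ is a projection, so every fixed function of $\bH$ is affine in $\bH$. The converse therefore also covers proximal steps and local pseudoinverses. It does not cover gains computed from the observed iterates. Nor does it cover agents that average and invert their Gram matrices, as in \citep{Xiao2005}. That approach removes the dependence on $\mu$, but it transmits $n\times n$ matrices even when a single row of $K$ is wanted, whereas \eqref{eq:pi} acts on each row separately.
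\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Predetermined coefficients are enough to bring the PI law for distributed Koopman learning to the optimal accelerated rate. They also remove the need for centralized tuning, at a price that is characterized by one summability condition and that no open-loop linear method can avoid. The results concern orders of growth in exact arithmetic: the constants are conservative, and we have not tested the schedules numerically. Sharp constants, and schedules for directed graphs, remain to be found.

\appendix
\section{Proofs}

We use two published results.
\begin{itemize}
\item \citep{Crouzeix2017} Let $A$ be an operator on a finite-dimensional complex inner product space, with numerical range $\mathcal W(A)=\{\ip{u}{Au}:\|u\|=1\}$. Then $\|q(A)\|\le(1+\sqrt2)\max_{\mathcal W(A)}|q|$ for every polynomial $q$.
\item (Remez inequality; see \citealp[Section~5.1]{Borwein1995}.) If $P$ is a real polynomial of degree at most $k$ and $F\subseteq[0,1]$ has measure $|F|>0$, then $\max_{[0,1]}|P|\le(4/|F|)^k\sup_F|P|$.
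\end{itemize}

We first derive the error dynamics. From here on, $x$ denotes an error vector. Put
\[
H:=\diag(X_1X_1^\top/d_1,\dots,X_pX_p^\top/d_p),\qquad W:=D^{-1/2}LD^{-1/2}\otimes I_n .
\]
By \eqref{eq:d}, $0\preceq H\preceq I$ and $0\preceq W\preceq I$. Since $G$ is connected, $\ker W$ consists of the vectors $(\sqrt{d_i}\,\xi)_{i\in\cP}$ with $\xi\in\R^n$. It is the orthogonal sum of the subspace $\cN$ where $X^\top\xi=0$ and the subspace $\cU$ where $\xi\in\range X$. The matrix $H$ vanishes on $\cN$, and \eqref{eq:mugamma} gives
\begin{equation}\label{eq:coercive}
\ip{u}{Hu}\ge\mu\|u\|^2\qquad(u\in\cU).
\end{equation}

Let $V_i^*:=(Y_i-K_\infty X_i)X_i^\top$, so that $\sum_iV_i^*=0$ by the normal equations. Fix a row index. Stack that row of the matrices $\sqrt{d_i}(K_i-K_\infty)$ into $x\in\R^{np}$, and that row of the matrices $(V_i-V_i^*)/\sqrt{d_i}$ into $v\in\R^{np}$. Then \eqref{eq:pi} reads
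\[
x^+=x-\alpha(Hx+k_PWx+v),\qquad v^+=v+\alpha k_IWx .
\]
Initially $x\perp\cN$ by \eqref{eq:limit}, and $v\in\range W$ because $\sum_i(V_i(0)-V_i^*)=0$. Both properties persist for any coefficients. Write $v=W^{1/2}z$ with $z\in\range W$, and define
\[
\|(x,z)\|_j^2:=\|x\|^2+4^{-j}\|z\|^2 .
\]
Summed over the rows, $\|x(t)\|^2$ gives $E(t)^2$, and $\|z(0)\|^2$ gives at most $\eta^2$.

Now fix a mode $j$ and set
\[
S:=H+k_PW,\quad C:=\sqrt{k_I}\,W^{1/2},\quad \beta:=k_I/k_P,\quad s:=\min\{\mu,k_I\gamma\}.
\]
From \eqref{eq:mode} and $\mu,\gamma\le1$ we get
\begin{equation}\label{eq:relations}
s\le\beta\le1,\qquad s\le k_I\gamma\le k_P\gamma,\qquad \frac{\beta}{k_P}=\frac1{m^2},\qquad r_j=\frac{ms}{1600\,k_P}.
\end{equation}
In particular $mr_j\le1/1600$. The vector $u=(x,y)$ with $y=2^{-j}z$ has norm $\|(x,z)\|_j$. It lies in $\cS:=\cN^\perp\times\range W$ and obeys
\begin{equation}\label{eq:A}
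u^+=(I-\alpha A)u,\qquad A(x,y):=(Sx+Cy,\,-Cx).
\end{equation}
We regard $A$ as an operator on its invariant subspace $\cS$.

\begin{lemma}\label{lem:energy}
For every $u\in\cS$, $\displaystyle\int_0^\infty\|e^{-\tau A}u\|^2\,d\tau\le\frac{10}{s}\|u\|^2$.
\end{lemma}

\begin{proof}
Let $\|u\|=1$ and $(x,y)=e^{-\tau A}u$. All integrals below are over an arbitrary finite interval $[0,\bar\tau]$. Since $\frac{d}{d\tau}(\|x\|^2+\|y\|^2)=-2\ip{x}{Sx}$,
\begin{equation}\label{eq:dissipation}
\|x\|\,\|y\|\le\tfrac12,\qquad \int\ip{x}{Hx}\le\int\ip{x}{Sx}\le\tfrac12 .
\end{equation}
Decompose $x=\bar x+x_\perp$ with $\bar x\in\cU$ and $x_\perp\in\range W$. We have $\ip{x}{Sx}\ge k_P\gamma\|x_\perp\|^2$, and so $\int\|x_\perp\|^2\le1/(2s)$.

To bound $y$, use the identity
\[
\frac{d}{d\tau}\ip{x}{C^\dagger y}=-\ip{Sx}{C^\dagger y}-\|y\|^2+\|x_\perp\|^2 .
\]
By \eqref{eq:relations}, $\|C^\dagger\|^2\le1/s$ and $\|S^{1/2}C^\dagger y\|^2\le(1/s+1/\beta)\|y\|^2\le2\|y\|^2/s$. Hence $|\ip{Sx}{C^\dagger y}|\le\frac12\|y\|^2+\ip{x}{Sx}/s$. After integration, the two boundary terms total at most $s^{-1/2}\le1/s$. Therefore
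\[
\frac12\int\|y\|^2\le\frac1s+\frac1{2s}+\frac1{2s},\qquad\text{that is,}\qquad\int\|y\|^2\le\frac4s .
\]

To bound $\bar x$, let $\Pi g$ denote, for $g\in\R^{np}$, the unique element of $\cU$ with $H(g-\Pi g)\perp\cU$. It exists by \eqref{eq:coercive}. The map $\Pi$ is linear, fixes $\cU$, and satisfies
\begin{equation}\label{eq:Pi}
\mu\|\Pi g\|^2\le\ip{\Pi g}{H\Pi g}\le\ip{g}{Hg}\le\|g\|^2 .
\end{equation}
Since $W\Pi=C\Pi=0$ and $\Pi x_\perp=\Pi x-\bar x$,
\[
\frac{d}{d\tau}\ip{x}{\Pi C^\dagger y}=-\ip{Hx}{\Pi C^\dagger y}+\ip{\bar x}{\Pi x}-\|\bar x\|^2 .
\]
By \eqref{eq:Pi}, $\|\Pi C^\dagger\|\le1/s$, so the boundary terms total at most $1/s$. Also $\|H^{1/2}\Pi C^\dagger y\|\le\|y\|/\sqrt s$. By the Cauchy--Schwarz inequality, the first term on the right then integrates to at most $\sqrt2/s$ in absolute value. Finally, $\ip{\bar x}{\Pi x}\le\frac12\|\bar x\|^2+\ip{x}{Hx}/(2s)$. Thus
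\[
\frac12\int\|\bar x\|^2\le\frac{1+\sqrt2+1/4}{s}.
\]
The three integrals add up to at most $(7+2\sqrt2)/s<10/s$.
\end{proof}

\begin{lemma}\label{lem:range}
The complexification of $\cS$ carries an inner product with $\|u\|^2\le\|u\|_*^2\le2\|u\|^2$, for which the numerical range of $A$ lies in
\[
\Omega:=\{a+\ii b:\ s/40\le a\le2k_P,\ b^2\le4\beta a\}.
\]
\end{lemma}

\begin{proof}
For a complex unit vector $u=(x,y)$, write $\ip{u}{Au}=a+\ii b$. Then $a=\ip{x}{Sx}\le1+k_P\le2k_P$. Since $C^2\preceq\beta S$, we also have $b^2\le4\|Cx\|^2\|y\|^2\le4\beta a$. The Euclidean numerical range therefore lies in the closed convex set $\Omega_0=\{a+\ii b:a\le2k_P,\ b^2\le4\beta a\}$.

Define
\[
\ip{u}{u'}_*:=\ip{u}{u'}+\frac{s}{10}\int_0^\infty\ip{e^{-\tau A}u}{e^{-\tau A}u'}\,d\tau .
\]
Lemma~\ref{lem:energy}, applied to real and imaginary parts, gives the norm equivalence and shows that $e^{-\tau A}u\to0$. As $A$ commutes with $e^{-\tau A}$, the quotient $\ip{u}{Au}_*/\|u\|_*^2$ is a weighted average of the Euclidean quotients at $u$ and at the vectors $e^{-\tau A}u$. It therefore lies in $\Omega_0$. Moreover,
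\[
\re\ip{u}{Au}_*=\re\ip{u}{Au}+\frac{s}{20}\|u\|^2\ge\frac{s}{40}\|u\|_*^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\alpha_1,\alpha_2,\dots$ be the step sizes of mode $j$, and let $q_t(\lambda):=\prod_{k=1}^t(1-\alpha_k\lambda)$. Then $|q_t|\le e^{1/1600}e^{-r_jt}$ on $\Omega$, for every $t\ge0$.
\end{lemma}

\begin{proof}
Put $\omega=\sqrt{1+m^{-2}}\in(1,\sqrt2]$, $\xi_0=s/(320k_P)$ and $\tilde\omega=\sqrt{\omega^2-\xi_0}$. By \eqref{eq:relations}, $\xi_0\le1/(320m^2)$, so $\tilde\omega^2-1\ge319/(320m^2)$. For $\lambda\in\Omega$, write $\lambda/(8k_P)=\xi+\ii\nu$ and $\zeta=\omega-\lambda/(8k_P)$. Then $\xi_0\le\xi\le1/4$ and $\nu^2\le\xi/(2m^2)$. Consequently,
\[
\frac{\tilde\omega^2\nu^2}{\tilde\omega^2-1}\le\frac{160}{319}\,\omega^2\xi\le\frac34\,\omega\xi\le2\omega\xi-\xi^2-\xi_0=\tilde\omega^2-(\omega-\xi)^2 .
\]
This says that $\zeta$ lies in the filled ellipse with foci $\pm1$ and major semi-axis $\tilde\omega$. Its points are $\cosh(a+\ii b)$ with $\cosh a\le\tilde\omega$. Since $|\cosh(ka+\ii kb)|\le\cosh ka$,
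\begin{equation}\label{eq:ellipse}
|T_k(\zeta)|\le T_k(\tilde\omega)\le T_k(\omega)\qquad(k\ge1).
\end{equation}

The step with angle $\varphi$ contributes the factor $1-\alpha\lambda=(\zeta-\cos\varphi)/(\omega-\cos\varphi)$. We have
\[
T_{2k}-\cos\theta=2\big(T_k+\cos(\theta/2)\big)\big(T_k-\cos(\theta/2)\big).
\]
By induction, the steps of a list $\Phi(k,\theta)$ therefore contribute
\begin{equation}\label{eq:factor}
\frac{T_k(\zeta)-\cos\theta}{T_k(\omega)-\cos\theta}.
\end{equation}
If $\theta\ge\pi/2$, then $-\cos\theta\ge0$, and \eqref{eq:factor} has modulus at most one by \eqref{eq:ellipse}. A proper prefix of $\Phi(2k,\theta)$ is either a proper prefix of its first half, or the first half $\Phi(k,\pi-\theta/2)$ followed by a proper, possibly empty, prefix of the second half. By induction, every proper prefix is a concatenation of lists $\Phi(k',\theta')$ with $\theta'\ge\pi/2$. An incomplete period thus contributes a factor of modulus at most one.

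A complete period contributes $T_m(\zeta)/T_m(\omega)$. In the factorization of $T_m(\tilde\omega)/T_m(\omega)$ over the roots of $T_m$, all factors lie in $(0,1]$. Keeping only that of the largest root gives
\[
\frac{|T_m(\zeta)|}{T_m(\omega)}\le1-\frac{\omega-\tilde\omega}{\omega-\cos\frac{\pi}{2m}}
\le1-\frac{\xi_0/(2\sqrt2)}{(1/2+\pi^2/8)/m^2}\le e^{-m^2\xi_0/5}=e^{-mr_j}.
\]
Hence $|q_t|\le e^{-mr_j\lfloor t/m\rfloor}\le e^{mr_j}e^{-r_jt}$, and $mr_j\le1/1600$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:A}, running mode $j$ for $\tau$ rounds multiplies $u$ by $q_\tau(A)$. Apply the Crouzeix--Palencia theorem in the inner product of Lemma~\ref{lem:range}, and then Lemma~\ref{lem:poly}. Since $\sqrt2(1+\sqrt2)e^{1/1600}<4$, a run of mode $j$ that begins at time $t_0$ satisfies
\begin{equation}\label{eq:phase}
\|(x,z)(t_0+\tau)\|_j\le4e^{-r_j\tau}\,\|(x,z)(t_0)\|_j\qquad(\tau\ge0).
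\end{equation}
Squaring and summing over the rows proves (i). By \eqref{eq:jstar}, $r_{j_*}\ge\sqrt{\mu\gamma}/(1600\sqrt2)$, which gives the stated exponents in both parts.

For (ii), note that $(x,z)$ is defined independently of the mode, and that $\|\cdot\|_{j'}\le2^{|j-j'|}\|\cdot\|_j$. In epoch $\ell$ we pass through the norms with indices $0,-\ell,-\ell+1,\dots,\ell,0$, at a total cost of $2^{4\ell}$, and we use \eqref{eq:phase} $2\ell+1$ times. The epoch, or any initial part of it, therefore multiplies $\|(x,z)\|_0$ by at most $2^{8\ell+2}$ times the product of the exponential factors in \eqref{eq:phase}. Each of those factors is at most one.

Given $t$, choose $\ell$ with $2^\ell\le t+1<2^{\ell+1}$, so that exactly the epochs $0,\dots,\ell-1$ are complete. Fix $j$. If $\ell>|j|$, then mode $j$ ran in epoch $\ell-1$ for at least $w_j2^{\ell-1}-1\ge w_jt/4-1$ rounds. If $\ell\le|j|$, then $t<2^{|j|+1}$, and so $w_jr_jt/4\le1/3200$. In both cases the exponential factors have product at most $2e^{-w_jr_jt/4}$. Finally,
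\[
1+\sum_{k=0}^{\ell}(8k+2)\le4(\ell+1)^2\le4\big(\log_2(2t+2)\big)^2 .
\]
Squaring and summing over the rows proves (ii).
\end{proof}

For the converse we use a family of instances with $p=4$, $n=2$ and one snapshot per agent. Fix $\gamma_0\in(0,1/4]$. For $\sigma\in(0,1]$, set
\begin{equation}\label{eq:family}
\gamma=\gamma_0+\frac{\sigma^2}{4},\qquad \mu=\frac{\sigma^2}{8\gamma}.
\end{equation}
Both lie in $(0,1/2]$. Give the edges $\{1,2\}$ and $\{3,4\}$ the weight $(1-\gamma)/2$, and the edges $\{2,3\}$ and $\{4,1\}$ the weight $\gamma/2$. With $(\epsilon_1,\dots,\epsilon_4)=(1,1,-1,-1)$, let
\[
X_i=Y_i=\big(\sqrt{1-\mu},\ \epsilon_i\sqrt\mu\big)^\top .
\]
Then $\|X_i\|^2=2\deg_i=1$, so we take $d_i=1$. The Laplacian has eigenvalues $0,\gamma,1-\gamma,1$, and $XX^\top=4\diag(1-\mu,\mu)$. The parameters \eqref{eq:mugamma} of this instance are thus the numbers \eqref{eq:family}, and $K_\infty=I$.

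\begin{lemma}\label{lem:integral}
Let $R:(0,1]\to[0,\infty)$ be measurable. If an open-loop linear method has exponent at least $R(\sigma)$ on instance $\sigma$, for every $\sigma$, then
\[
\int_0^1\frac{R(\sigma)}{\sigma^2}\,d\sigma\le\pi .
\]
\end{lemma}

\begin{proof}
We first reduce the error to a polynomial in $\sigma^2$. Let $u_0,u_1\in\R^8$ be the orthonormal vectors with blocks $\frac12(0,1)^\top$ and $\frac12(\epsilon_i,0)^\top$, respectively. Their span is invariant under $\bH$ and $\bL$. In this basis,
\[
\bH=gg^\top\ \text{ with }\ g=(\sqrt\mu,\sqrt{1-\mu})^\top,\qquad \bL=\diag(0,\gamma).
\]
The second row of $Y\bm X^\top$ is $2u_0^\top\bH$, and that of $[K_\infty\ \cdots\ K_\infty]$ is $2u_0^\top$. By \eqref{eq:class}, the number
\[
f_t:=1-u_0^\top\bH\,Q_t(\bH,\bL)\,u_0
\]
satisfies $|f_t|\le E(t)$.

A monomial of $\bH Q_t$ that ends in $\bL$ annihilates $u_0$. Since $\bH^2=\bH$, every other monomial reduces to $\bH\bL^{k_1}\bH\cdots\bL^{k_b}\bH$ with $b\ge0$, all $k_l\ge1$, and $\sum_lk_l\le t$. Its value between $u_0^\top$ and $u_0$ is
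\[
\mu\prod_{l=1}^b(1-\mu)\gamma^{k_l}=\mu\prod_{l=1}^b\Big(\gamma-\frac{\sigma^2}{8}\Big)\gamma^{k_l-1}.
\]
By \eqref{eq:family}, $P_t(\sigma):=\gamma f_t/\gamma_0$ is therefore a real polynomial in $\sigma^2$ of degree at most $t+1$, and $P_t(0)=1$. Moreover,
\begin{equation}\label{eq:limsup}
\limsup_{t\to\infty}\frac1t\log|P_t(\sigma)|\le-R(\sigma)\le0\qquad(0<\sigma\le1).
\end{equation}
The sets $\{\sigma\in(0,1]:|P_t(\sigma)|\le e^t\text{ for all }t\ge k\}$, $k\ge1$, cover $(0,1]$, so one of them has positive measure. By the Remez inequality, the functions $t^{-1}\log|P_t|$ are bounded above on $[0,1]$, uniformly in $t\ge1$.

Substitute $\sigma=|\sin(\vartheta/2)|$ and $\zeta=e^{\ii\vartheta}$, so that $\sigma^2=(2-\zeta-\zeta^{-1})/4$. Then $\zeta^{t+1}P_t$ is a polynomial in $\zeta$ of degree at most $2t+2$ that equals $1$ at $\zeta=1$. It is the product of the factors $(\zeta-a)/(1-a)$ over its roots $a$. For $\varrho\in(0,1)$, consider the Poisson probability measure
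\[
d\Lambda_\varrho=\frac{1-\varrho^2}{|e^{\ii\vartheta}-\varrho|^2}\,\frac{d\vartheta}{2\pi}\qquad\text{on }[-\pi,\pi].
\]
The integral $\int\log|\zeta-a|\,d\Lambda_\varrho$ equals $\log|a-\varrho|$ if $|a|\ge1$, and $\log|1-\varrho a|$ if $|a|\le1$. In both cases it is at least $\log|1-a|+\frac12\log\varrho$, because
\begin{align*}
|a-\varrho|^2-\varrho|1-a|^2&=(1-\varrho)(|a|^2-\varrho),\\
|1-\varrho a|^2-\varrho|1-a|^2&=(1-\varrho)(1-\varrho|a|^2).
\end{align*}
Summing over the roots gives $\int\log|P_t|\,d\Lambda_\varrho\ge(t+1)\log\varrho$. Divide by $t$. The uniform upper bound permits the reverse Fatou lemma, and \eqref{eq:limsup} yields $\int R\,d\Lambda_\varrho\le\log(1/\varrho)$.

Now divide by $1-\varrho^2$ and let $\varrho\to1$. Since $|e^{\ii\vartheta}-1|^2=4\sigma^2$, Fatou's lemma gives
\[
\frac1\pi\int_0^\pi\frac{R(\sigma)}{4\sigma^2}\,d\vartheta\le\frac12 .
\]
The claim follows from $d\vartheta\ge2\,d\sigma$.
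\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) On the family \eqref{eq:family} we have $\sqrt{\mu\gamma}=\sigma/\sqrt8$. Lemma~\ref{lem:integral} gives
\[
\int_0^1w_{j_*(\sigma)}\,\frac{d\sigma}{\sigma}\le\sqrt8\,\pi .
\]
On $(0,2\sqrt{\gamma_0}]$, the ratio $\mu/\gamma=\sigma^2/(8\gamma^2)$ increases from $0$ to $1/(8\gamma_0)$. The derivative of its logarithm with respect to $\log\sigma$ is $2-\sigma^2/\gamma\le2$. Hence, for each $j$ with $2\cdot4^j\le1/(8\gamma_0)$, the set where $j_*(\sigma)=j$ has measure at least $\log2$ with respect to $d\sigma/\sigma$. The sum of $w_j$ over these $j$ is at most $\sqrt8\,\pi/\log2<13$. Letting $\gamma_0\to0$ proves (i).

(ii) Put $\sigma_h=4\sqrt{\gamma_0}\,2^{-h}$ for $h\ge2$. The intervals $[\sigma_h,2\sigma_h)$ are disjoint and lie in $(0,1]$. On the $h$-th interval, $\gamma\ge\gamma_0$ and $\mu=\sigma^2/(8\gamma_0+2\sigma^2)\ge4^{-h}$. Lemma~\ref{lem:integral}, with $R=c_h$ on that interval and $R=0$ outside all of them, gives $\sum_hc_h/(2\sigma_h)\le\pi$. This is the first claim.

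For the second, choose an integer $j_0$ with $\frac12\le4^{j_0}\gamma_0\le2$. Set $w_{j_0-h}=2^hc_h/(8\pi\sqrt{\gamma_0})$ for $h\ge2$, and let all other weights be zero. By the first claim, the weights sum to at most one. If $\mu\ge4^{-h}$ and $\gamma\ge\gamma_0$, then $r_{j_0-h}\ge2^{-h}\sqrt{\gamma_0/2}/1600$. By Theorem~\ref{thm:upper}(ii), the exponent of Algorithm~\ref{alg} is at least
\[
\frac{w_{j_0-h}\,r_{j_0-h}}{4}\ge\frac{c_h}{51200\sqrt2\,\pi}\ge10^{-6}c_h .\qedhere
\]
\end{proof}

\end{document}
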